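# WHICH CORRELATED EQUILIBRIA CAN A LATTICE SUPPORT?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every correlated equilibrium of a finite game is the equilibrium outcome of a suitably matched population. We show that this fails on lattices, by which we mean matchings on a finite abelian group, of any dimension and range, that are invariant under translation and reflection. For two-player games, the limits of approximate equilibrium outcomes on lattices are exactly the correlated equilibria that extend from an edge to cubes of every dimension. In potential games, best replies with little or no noise spend most of a long horizon near this set, uniformly over lattices. If a game has two strict Nash equilibria, the set misses some correlated equilibrium unless both players switch between their equilibrium actions at a belief of exactly one half. In a 4-by-4 game with identical interests, best replies reach the unique Nash equilibrium on every lattice, but can be trapped on a tree of eight players. No cube of fixed dimension characterizes the set for all games.

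## 1 Introduction

Local interaction offers an explanation of correlated play that needs no mediator. When agents meet mostly their neighbours, an agent's location carries information about what her opponent will do. Mailath, Samuelson and Shaked (1997) show that the equilibrium outcomes of such populations are exactly the correlated equilibria (Aumann (1974)) of the underlying game. Ianni (1998) extends this to mixed strategies (her Proposition 2). She also proves that, with identical interests and no ties, myopic best replies converge to the set of correlated equilibria under every matching (her Corollary 1).

The equivalence, however, uses a matching designed for the equilibrium at hand. The models that motivate it, such as Ellison (1993), Blume (1993) and Anderlini and Ianni (1996), place agents on a circle or a grid. One would therefore like to strengthen the equivalence by requiring the matching to be a lattice, leaving the designer free to choose its dimension, range and weights.

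This paper shows that the strengthening is false, and determines what replaces it for two-player games. We write $\Lambda(G)$ for the set of limits of outcomes of approximate equilibria on lattices, as average regret vanishes. An outcome outside $\Lambda(G)$ cannot be supported even approximately, however large the lattice.

Section 2 sets out the model. Section 3 characterizes $\Lambda(G)$ as the intersection of a decreasing sequence of polytopes, the first of which is the set of correlated equilibria (Theorem 1). For potential games this gives a sharper prediction for learning on lattices (Corollary 1). The restriction comes from commutativity: it disappears if non-abelian groups are allowed (Proposition 1).

In Section 4 we show that the restriction binds in almost every game with two strict Nash equilibria. Among 2-by-2 games of this kind, lattices support all correlated equilibria if and only if the mixed equilibrium is uniform (Theorem 2). Section 5 gives a potential game in which lattices support only the Nash equilibrium, although an inferior strict equilibrium exists on a small tree (Theorem 3). In Section 6 we show that the sequence of polytopes cannot be cut off at any fixed stage (Theorem 4).

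We know of no earlier characterization of the correlated equilibria that lattices support. Morris (2000) and Oyama and Takahashi (2015) relate the shape of a network to contagion, and Hutchcroft, Rospuskova and Tamuz (2026) relate it to coordination after local communication. Closest in spirit are the exchangeable equilibria of Stein, Ozdaglar and Parrilo (2013). These refine symmetric correlated equilibrium by a different extension property, and form a semialgebraic set.

Several of our tools are borrowed. Sampling a random cube in an abelian group is familiar from Gowers (2001), and arrays indexed by a cube appear in Aldous (1985). Lemma 1 uses the coupling by translation that gives lattices non-negative curvature in the sense of Ollivier (2009). Counting in small subcubes is standard for perfect colourings and completely regular codes (Fon-Der-Flaass (2007); Brouwer, Cohen and Neumaier (1989)). That literature prescribes exact neighbour counts on a given graph. Here beliefs need only satisfy inequalities, approximately, and the lattice is arbitrary.

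## 2 The Model

### 2.1 The game

Throughout, $G$ is a finite two-player game. Its action sets $A_1$ and $A_2$ are treated as disjoint, and each has at most $k$ elements. We write $u(a,b)$ for the payoff of a player, in either role, who uses $a$ against $b$. Let $R=\max|u(a',b)-u(a,b)|$. The *regret* of $a$ at a belief $\beta$ about the opponent is
$$r(a,\beta)=\max_{a'}\sum_b\beta(b)\,[u(a',b)-u(a,b)].$$
We use this formula for all non-negative vectors $\beta$. It is continuous, convex and positively homogeneous in $\beta$.

The game is a *potential game* if some function $P$ on $A_1\times A_2$ changes by exactly the deviator's gain under each unilateral deviation (Monderer and Shapley (1996)). Games with identical interests are examples. We denote by $N(G)$ and $\Psi(G)$ the sets of Nash and correlated equilibrium distributions.

A *matching* is a distribution $\mu$ on $\Omega_1\times\Omega_2$, where $\Omega_i$ is the finite set of players in role $i$. Each player $\omega$ has marginal probability $\mu(\omega)>0$.

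**Definition 1 (Lattice)** *Let $L$ be a finite abelian group, and let $\nu$ be a distribution on $L$ with $\nu(z)=\nu(-z)$. The lattice $(L,\nu)$ has one player of each role at each site of $L$, and the matching $\mu(s,s')=\nu(s'-s)/\sharp L$.*

This includes circles and tori of every dimension, with von Neumann or Moore neighbourhoods, or with any weights that depend on distance.[1] *Nearest-neighbour matching* on a torus takes $\nu$ uniform on the vectors $\pm e_i$.

### 2.2 Equilibria

A *profile* $\mathbf a$ gives each player $\omega$ a mixed action $\mathbf a_\omega$. Her belief is $\beta_\omega=\sum_{\omega'}\mu(\omega'\mid\omega)\,\mathbf a_{\omega'}$. The *outcome* $\mu_{\mathbf a}$ is the distribution of the pair of actions in a random match.

**Definition 2 (Equilibrium)** *The average regret of a profile is*
$$\rho(\mathbf a)=\frac12\sum_{\omega\in\Omega_1\cup\Omega_2}\mu(\omega)\sum_a\mathbf a_\omega(a)\,r(a,\beta_\omega).$$
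*The profile is an $\varepsilon$-equilibrium if $\rho(\mathbf a)\le\varepsilon$, and an equilibrium if $\rho(\mathbf a)=0$. It is a strict equilibrium if every player uses her unique best reply.*

**Definition 3 (Lattice outcomes)** *$\Lambda(G)$ is the set of limits of sequences of outcomes of $\varepsilon_n$-equilibria on lattices $(L_n,\nu_n)$, where $\varepsilon_n\to0$.*

The outcome of every exact equilibrium on every lattice belongs to $\Lambda(G)$.

### 2.3 Learning Processes

We use the two processes of Ianni (1998). The state $\mathbf a_t$ is a pure profile, and in each period one player, drawn uniformly, revises her action. Under *myopic best reply* (MBR) she picks a best reply to $\beta_\omega$, with any rule for ties. Under *noisy best reply* (NBR) she picks $a$ with probability proportional to $\exp[\sigma u(a,\beta_\omega)]$, where $\sigma>0$.[2] We write $\sigma=\infty$ for MBR.

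## 3 Characterization of Lattice Outcomes

Let $Q_d=\{0,1\}^d$, with addition modulo 2. A *labelling* assigns an action in $A_1$ to each vertex with an even number of ones, and an action in $A_2$ to each other vertex. The face containing $x$ but not $x+e_i$ is
$$F(x,i)=\{y\in Q_d:\ y_i=x_i\}.$$

**Definition 4 (Cube extension)** *A random labelling $X$ of $Q_d$ is a $d$-cube extension of a distribution $\psi$ on $A_1\times A_2$ if:*

*a) the pair of labels on each edge has distribution $\psi$;*

*b) for all $x$ and $i$, almost surely, $X(x)$ is a best reply to the conditional distribution of $X(x+e_i)$ given the labels on $F(x,i)$.*

*The set of distributions that have a $d$-cube extension is denoted by $\Psi_d(G)$.*

For $d=1$ the face is a single vertex, so $\Psi_1(G)=\Psi(G)$. For larger $d$, an action must remain optimal for a player who has also seen play in $d-1$ other directions.

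Multiplying by the probability of the labels on the face turns b) into finitely many linear inequalities in the law of $X$. Hence $\Psi_d(G)$ is a polytope. Restricting an extension to a smaller cube replaces each belief by an average of beliefs to which the same action is a best reply. Hence $\Psi_{d+1}(G)\subseteq\Psi_d(G)$.

**Theorem 1** *For every finite two-player game $G$:*

*(1) $\Lambda(G)=\bigcap_{d\ge1}\Psi_d(G)$.*

*(2) If $\psi\in\Psi_d(G)$ and $\varepsilon>R\sqrt{k/d}$, then $\psi$ is a limit of outcomes of pure $\varepsilon$-equilibria under nearest-neighbour matching on $d$-dimensional tori.*

**Proof.** See Appendix.

Thus $\Lambda(G)$ is compact and convex. Once the dimension is free, long ranges and unequal weights add nothing to nearest-neighbour matching. Since a Nash equilibrium can be copied at every site,
$$\operatorname{conv}N(G)\subseteq\Lambda(G)\subseteq\Psi(G).$$
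The first inclusion can be strict. The Rock-Scissors-Paper outcome in Example 2 of Ianni (1998) arises on a circle of three sites, with both players at site $j$ using action $j$.

The potential argument in that paper now gives a prediction that is uniform over lattices.

**Corollary 1** *Let $G$ be a two-player potential game and let $\eta>0$. There are $T_0$ and $\sigma_0$, depending only on $G$ and $\eta$, with the following property. Take any lattice, with $N$ players in all, any initial state, any integer $T\ge T_0$ and any $\sigma\in[\sigma_0,\infty]$. Then the expected fraction of the first $TN$ periods in which $\mu_{\mathbf a_t}$ is farther than $\eta$ from $\bigcap_d\Psi_d(G)$ is at most $\eta$.*

**Proof.** See Appendix.

A lattice looks the same from every site, and displacements on it commute. The first property alone imposes no restriction.

**Proposition 1** *In Definition 1, allow any finite group $L$, with $\nu(z)=\nu(z^{-1})$ and $\mu(s,zs)=\nu(z)/\sharp L$. Then Definition 3 yields all of $\Psi(G)$. Every correlated equilibrium with rational entries is then the outcome of an exact pure equilibrium.*

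**Proof.** See Appendix.

## 4 Do lattices support every correlated equilibrium?

Take a matched pair and move both players by the same random displacement. Each lands on the site of a random opponent of her own, and the two new sites again form a random match. This observation gives an inequality that general correlated equilibria need not satisfy.

Fix $\psi$, and consider only beliefs carried by the actions used under $\psi$. Say that $a$ *needs $b'$ with probability $p$* if every such belief to which $a$ is a best reply gives $b'$ probability at least $p$.

**Lemma 1** *Let $\psi\in\Psi_2(G)$, $a,a'\in A_1$ and $b,b'\in A_2$. If $a$ needs $b'$ with probability $p$, and $b$ needs $a'$ with probability $q$, then*
$$\psi(a',b')\ge(p+q-1)\,\psi(a,b).$$

**Proof.** See Appendix.

Suppose now that $G$ has two distinct strict Nash equilibria, $(a_0,b_0)$ and $(a_1,b_1)$. It may have any number of other actions.

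**Definition 5 (Tolerance)** *The tolerance $\tau(a_j)$ is the largest $t\in[0,1]$ for which $a_j$ is a best reply to $(1-t)b_j+tb_{1-j}$. The tolerance $\tau(b_j)$ is defined in the same way.*

Each tolerance lies in $(0,1)$, and below it the action is the unique best reply. Two actions cannot both be unique best replies, so
$$\tau(a_0)+\tau(a_1)\le1,\qquad\tau(b_0)+\tau(b_1)\le1.\tag{1}$$

Write $\psi_{jl}=\psi(a_j,b_l)$. Call $\psi$ *one-sided* if its support is exactly $\{(a_0,b_0),(a_0,b_1),(a_1,b_1)\}$, so that only one kind of miscoordination occurs. A one-sided $\psi$ is a correlated equilibrium if and only if
$$\frac{\psi_{01}}{\psi_{01}+\psi_{00}}\le\tau(a_0),\qquad\frac{\psi_{01}}{\psi_{01}+\psi_{11}}\le\tau(b_1).\tag{2}$$
Both inequalities can be made strict by taking $\psi_{01}$ small. In that case $\psi$ is the outcome of a strict equilibrium with four players, one for each action, matched according to $\psi$.

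**Theorem 2** *Let $G$ be a two-player game with two strict Nash equilibria as above, and put $\delta=1-\tau(a_0)-\tau(b_1)$.*

*(1) Every $\psi\in\Lambda(G)$ carried by $\{a_0,a_1\}\times\{b_0,b_1\}$ satisfies $\psi_{10}\ge\delta\,\psi_{01}$. In particular, if $\delta>0$, no one-sided distribution belongs to $\Lambda(G)$.*

*(2) If $\delta<0$, some lattice has a strict equilibrium with a one-sided outcome.*

*(3) If $\Lambda(G)=\Psi(G)$, then all four tolerances equal $1/2$. If $G$ is 2-by-2, the converse also holds.*

**Proof.** See Appendix.

The condition in (3) forces $a_0$ and $a_1$ to tie against the even mixture of $b_0$ and $b_1$. Hence $\Lambda(G)\ne\Psi(G)$ for almost every game with two strict equilibria. The same holds within the class of games with identical interests.

**Example 1** *The two games in Example 1 of Ianni (1998) have the common payoff matrices*
$$C_A=\begin{bmatrix}3/2&0\\0&1\end{bmatrix},\qquad C_C=\begin{bmatrix}3&1\\0&4\end{bmatrix}.$$
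*In $C_A$ the tolerances are $3/5$ and $2/5$, so $\Lambda(C_A)\ne\Psi(C_A)$. In $C_C$, Bottom has tolerance $1/2$ and Left has tolerance $1/3$. In every equilibrium on every lattice, (Top, Right) is therefore at least one sixth as frequent as (Bottom, Left). The distribution*
$$\begin{bmatrix}1/2&0\\1/6&1/3\end{bmatrix}$$
*is the outcome of a strict equilibrium with four players, but it lies outside $\Lambda(C_C)$.*

**Example 2** *Consider a Hawk-Dove game whose mixed equilibrium plays Hawk with probability $\theta$. Every lattice equilibrium satisfies*
$$\psi(\text{Hawk},\text{Hawk})\ge(2\theta-1)\,\psi(\text{Dove},\text{Dove}).$$
*Under a general matching, doves can meet in equilibrium without hawks ever meeting, whatever the value of $\theta$. On lattices this is possible when $\theta<1/2$ and impossible when $\theta>1/2$.*

## 5 How much can a lattice rule out?

Let $G^*$ be the symmetric game with identical interests whose common payoff is
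$$\begin{array}{c|rrrr}&H&D&E&F\\\hline H&-11&3&4&2\\D&3&0&-4&2\\E&4&-4&5&6\\F&2&2&6&7\end{array}$$
Consider also the tree with two adjacent centres, each having three further neighbours that are leaves. Assign roles by its bipartition, and make its seven edges equally likely.

**Theorem 3** *In $G^*$:*

*(1) $N(G^*)$, $\Lambda(G^*)$ and $\Psi_2(G^*)$ all consist of the point mass on $(F,F)$.*

*(2) On the tree there is a strict equilibrium in which the centres play $D$ and the leaves play $H$.*

*(3) On every lattice and from every initial state, MBR is absorbed with probability one in the state where all players use $F$.*

*Parts (1) and (2) also hold for every game with payoffs sufficiently close to those of $G^*$.*

**Proof.** See Appendix.

The equilibrium on the tree is an absorbing state of MBR with average payoff $18/7$, whereas every lattice leads to the payoff $7$. The gap can have any size and either sign. To see this, add a constant to a player's payoff whenever her opponent uses $H$ or $D$. This changes no best reply, and the game remains a potential game.

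## 6 Is one cube enough?

The impossibility results so far use only squares and three-dimensional cubes. One might hope that some fixed dimension always suffices, at least for games of a given size.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. The sets of pairs $(G,\psi)$ with $\psi\in N(G)$, and with $\psi\in\Psi(G)$, are both of this kind.

**Theorem 4** *Consider the 5-by-4 games with identical interests.*

*(1) For every $d$, one of these games has $\Psi_d(G)\ne\Lambda(G)$.*

*(2) The set of pairs $(G,\psi)$ with $\psi\in\Lambda(G)$ is not semialgebraic. Nor is the set of pairs for which $\psi$ is the outcome of an exact equilibrium on some lattice.*

**Proof.** See Appendix.

The proof uses a family of games with a parameter $t$. Incentives force the directions at a site to split into classes of probability $t$ each, which is possible only if $1/t$ is an integer. These games have payoff ties, and we make no corresponding claim for generic games.

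## 7 Conclusions

The equivalence between local interaction and correlated equilibrium depends on matchings that are not lattices. In two-player games, a lattice imposes further incentive constraints, one family for each dimension of the cube. In the limit of vanishing regret it imposes no others. The first of these constraints can be tested from payoffs and the aggregate frequencies of action pairs, without observing the network.

Three questions remain open. Theorem 1 concerns approximate equilibria, and we have not shown that every point of $\Lambda(G)$ is a limit of exact equilibrium outcomes, or that learning reaches it. Theorem 2 decides when $\Lambda(G)=\Psi(G)$ in a 2-by-2 game with two strict equilibria, but gives no closed form for $\Lambda(G)$ otherwise. Finally, we have not treated games with more players, or displacement distributions that are not symmetric.

## Appendix

### Proof of Theorem 1

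*The inclusion $\Lambda(G)\subseteq\Psi_d(G)$.* Let $\mathbf a$ be an $\varepsilon$-equilibrium on $(L,\nu)$. Draw $U$ uniformly from $L$ and $Z_1,\dots,Z_d$ from $\nu$, all independently. Give the vertex $x\in Q_d$ the site
$$s(x)=U+\sum_{i:\,x_i=1}Z_i.$$
Let $\omega(x)$ be the player at $s(x)$ whose role corresponds to the parity of $x$. Given the sites, draw each label $X(x)$ from $\mathbf a_{\omega(x)}$, independently across vertices.

Fix $x$ and $i$. The site $s(x)$ is uniform and independent of $(Z_1,\dots,Z_d)$. The sites on $F(x,i)$ are functions of $s(x)$ and of the $Z_j$ with $j\ne i$. Hence $Z_i$ is independent of the sites and labels on that face. Moreover $s(x+e_i)=s(x)\pm Z_i$, with the sign determined by $x_i$, and $\nu$ is symmetric.

Given the sites and labels on $F(x,i)$, the label $X(x+e_i)$ therefore has distribution $\beta_{\omega(x)}$. In particular, the labels on each edge have distribution $\mu_{\mathbf a}$. Convexity and homogeneity of $r$ give
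$$\sum_c r\Big(c(x),\ \Pr\big[X|_{F(x,i)}=c,\ X(x+e_i)=\cdot\,\big]\Big)\le\mathbb E\,r\big(X(x),\beta_{\omega(x)}\big)\le2\varepsilon,\tag{3}$$
where $c$ ranges over the labellings of the face.

Now take a sequence as in Definition 3, with outcomes tending to $\psi$. The laws of $X$ lie in a fixed finite-dimensional simplex, so a subsequence converges. The limit satisfies a). The left side of (3) is continuous in the law and so vanishes in the limit, which is b).

*Part (2).* Let $X$ be a $d$-cube extension of $\psi$. For a labelling $c$, let $\beta(c,x)$ be the empirical distribution of $c(x+e_1),\dots,c(x+e_d)$. Fix $x$, and for each action $a'$ of the corresponding role put
$$\xi_i(a')=u(a',X(x+e_i))-u(X(x),X(x+e_i)).$$
The vertices $x,x+e_1,\dots,x+e_{i-1}$ lie in $F(x,i)$. By b), the conditional mean of $\xi_i(a')$ given their labels is at most zero. Subtracting this mean gives martingale differences $\Delta_i(a')\ge\xi_i(a')$ with $\mathbb E\,\Delta_i(a')^2\le R^2$. These are orthogonal, so
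$$\mathbb E\,r\big(X(x),\beta(X,x)\big)\le\mathbb E\max_{a'}\frac1d\sum_i\Delta_i(a')\le\Big[\sum_{a'}\mathbb E\Big(\frac1d\sum_i\Delta_i(a')\Big)^2\Big]^{1/2}\le R\sqrt{k/d}.\tag{4}$$

For each $M\ge2$, choose labellings $c_1,\dots,c_M$ so that their empirical distribution tends to the law of $X$ as $M\to\infty$. Cut the torus $(\mathbb Z_{2M^2})^d$ along its first coordinate into $M$ slabs of width $2M$. Exactly one of the vertices $s\bmod2$ and $(s+e_1)\bmod2$ has the parity of a given role. Assign that vertex $x$ to the player of that role at $s$. If $s$ is in slab $j$, let her play $c_j(x)$.

Suppose $s$ is not in one of the two boundary layers of its slab. The player's opponents at $s\pm e_i$ are then assigned $x+e_i$, so her belief is $\beta(c_j,x)$. Among such players of a given role and slab, $x$ is uniform over the vertices of that parity. The boundary layers contain a fraction $1/M$ of the players, each with regret at most $R$.

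As $M\to\infty$, the outcome therefore tends to $\psi$, by a). The average regret has upper limit at most $R\sqrt{k/d}$, by (4). This proves (2). Letting $d\to\infty$ gives $\bigcap_d\Psi_d(G)\subseteq\Lambda(G)$ and completes (1). ∎

### Proof of Corollary 1

Let $\Phi(\mathbf a)$ be the expectation of the potential $P$ under $\mu_{\mathbf a}$. When a player revises, $\Phi$ changes by her gain in expected payoff per match, multiplied by $1/\sharp L=2/N$.

Write $u_a=u(a,\beta_\omega)$. The NBR choice has some entropy $\mathcal H\le\ln k$, and its expected payoff is
$$\frac1\sigma\ln\sum_ae^{\sigma u_a}-\frac{\mathcal H}\sigma\ \ge\ \max_au_a-\frac{\ln k}\sigma.$$
Under either process, then,
$$\mathbb E[\Phi(\mathbf a_{t+1})-\Phi(\mathbf a_t)]\ge\frac2N\Big(\mathbb E\,\rho(\mathbf a_t)-\frac{\ln k}\sigma\Big).$$
Summing over periods gives
$$\frac1{TN}\sum_{t=0}^{TN-1}\mathbb E\,\rho(\mathbf a_t)\le\frac{\max P-\min P}{2T}+\frac{\ln k}\sigma.\tag{5}$$

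There is an $\varepsilon>0$ such that every $\varepsilon$-equilibrium on every lattice has its outcome within $\eta$ of $\Lambda(G)$. Otherwise a convergent subsequence of counterexamples would contradict Definition 3. Choose $T_0$ and $\sigma_0$ so that the right side of (5) is at most $\varepsilon\eta$. Markov's inequality and Theorem 1 finish the proof. ∎

### Proof of Proposition 1

Let $\psi$ be any rational distribution, written as the empirical distribution of pairs $(a^1,b^1),\dots,(a^M,b^M)$. Form $2M$ *types*, in two halves: type $(j,1)$ plays $a^j$ and type $(j,2)$ plays $b^j$.

Draw $\pi_1$ uniformly among the permutations of $\{1,\dots,M\}$ that preserve $j\mapsto a^j$. Independently, draw $\pi_2$ uniformly among those that preserve $j\mapsto b^j$. Put $\pi=\pi_2\pi_1$. Then $b^{\pi(j)}=b^{\pi_1(j)}$ has distribution $\psi(\cdot\mid a^j)$. Likewise $a^{\pi^{-1}(j)}=a^{\pi_2^{-1}(j)}$ has distribution $\psi(\cdot\mid b^j)$.

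Let $L$ be the group of permutations of the types that preserve or exchange the two halves. Let $\nu$ be the law of the element $z$ that exchanges $(j,1)$ and $(\pi(j),2)$ for every $j$. It is symmetric because $z=z^{-1}$.

Fix one type $o_i$ in each half. Give the role-$i$ player at $s\in L$ whichever of the types $s(o_1)$ and $s(o_2)$ lies in half $i$. If a player at $s$ has type $\theta$, her opponent at $zs$ has type $z(\theta)$. Her belief is therefore the conditional distribution of $\psi$ given her action. Types are uniformly distributed within each role, so the outcome is $\psi$.

The average regret is $\frac12\sum_ar(a,\psi(a,\cdot))+\frac12\sum_br(b,\psi(\cdot,b))$. This expression is continuous in $\psi$ and vanishes exactly on $\Psi(G)$. Thus rational correlated equilibria are attained exactly, and the others as limits. Conversely, by convexity, the expression bounds from below the average regret of any profile with outcome $\psi$. So no other limits occur. ∎

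### Proof of Lemma 1

We may assume $\psi(a,b)>0$. In a 2-cube extension, condition on $X(0)=a$ and $X(e_1)=b$. These are the labels on the face $F(0,2)=F(e_1,2)$. By b), $X(e_2)=b'$ with conditional probability at least $p$, and $X(e_1+e_2)=a'$ with conditional probability at least $q$. Both hold with conditional probability at least $p+q-1$. Now apply a) to the edge $\{e_1+e_2,e_2\}$. ∎

### Proof of Theorem 2

(1): Under such a $\psi$, $a_0$ needs $b_0$ with probability $1-\tau(a_0)$, and $b_1$ needs $a_1$ with probability $1-\tau(b_1)$. Apply Theorem 1 and Lemma 1.

(2): Since $\delta<0$, there are positive integers $m$ and $d$ with
$$1-\tau(b_1)<\frac{m-1}d<\frac{m+1}d<\tau(a_0).$$
Take $L=(\mathbb Z_2)^d$ with $\nu$ uniform on $e_1,\dots,e_d$, and let $|s|$ be the number of ones in $s$. Role 1 plays $a_1$ where $|s|\le m-1$, and $a_0$ elsewhere. Role 2 plays $b_1$ where $|s|\le m$, and $b_0$ elsewhere.

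Players of $a_1$ meet only $b_1$, and players of $b_0$ meet only $a_0$. A step from $s$ lowers $|s|$ with probability $|s|/d$. So a player of $a_0$ meets $b_1$ with probability at most $(m+1)/d<\tau(a_0)$. A player of $b_1$ meets $a_0$ with probability at most $1-(m-1)/d<\tau(b_1)$. The profile is a strict equilibrium, and its outcome is one-sided.

(3): Suppose $\Lambda(G)=\Psi(G)$. One-sided correlated equilibria exist, so part (1) gives $\tau(a_0)+\tau(b_1)\ge1$. Exchanging the two Nash equilibria gives $\tau(a_1)+\tau(b_0)\ge1$. Together with the inequalities (1), these imply that for some $p\in(0,1)$,
$$\tau(a_0)=\tau(b_0)=p,\qquad\tau(a_1)=\tau(b_1)=1-p.$$

Let $\psi$ be the one-sided correlated equilibrium for which both inequalities (2) bind. Then $\psi(b_1\mid a_0)=\psi(a_1\mid b_1)=p$. By Theorem 1, $\psi$ has a 3-cube extension. Give the actions $a_1,b_1,a_0,b_0$ the *heights* $0,1,2,3$. Almost surely, adjacent vertices differ in height by exactly one. Say that direction $i$ is *down* at $x$ if $x+e_i$ is lower than $x$, and *up* otherwise. Two facts hold almost surely.

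*Fact A. At a vertex $x$ of height 1 or 2, direction $i$ is down with probability exactly $p$, given the labels on $F(x,i)$.*

By b), this probability is at least $p$ at height 1 and at most $p$ at height 2. By a), its mean at each of these heights is $p$.

*Fact B. If $x$ has height 1, $y=x+e_j$ has height 2, and $i\ne j$, then $i$ is down at $x$ if and only if it is down at $y$.*

If $x+e_i$ has height 0, then $y+e_i$ has height 1. So the first event implies the second. By Fact A, they have the same probability given the labels on $F(x,i)=F(y,i)$.

Now fix an odd vertex $x$. By Fact A, with positive probability $x$ has height 1 and directions 1 and 2 are both down at $x$. Then $x+e_1$ and $x+e_2$ have height 0, and $y=x+e_1+e_2$ has height 1. Condition on these four labels, which make up $F(x,3)=F(y,3)$.

Suppose direction 3 is up at $x$. Then $x+e_3$ has height 2, while $x+e_3+e_1$ and $x+e_3+e_2$ have height 1. So direction 2 is down at $x+e_3$. By Fact B it is also down at $x+e_3+e_1$. Hence $y+e_3$ has height 0, and direction 3 is down at $y$.

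By Fact A, an event of probability $1-p$ thus implies an event of probability $p$. So $p\ge1/2$. If each height $h$ is replaced by $3-h$, Facts A and B hold with $1-p$ in place of $p$. The same argument, started at an even vertex, gives $1-p\ge1/2$. Therefore $p=1/2$.

For the converse, let $G$ be 2-by-2 with all tolerances equal to $1/2$. Then $\psi\in\Psi(G)$ if and only if $\min(\psi_{00},\psi_{11})\ge\max(\psi_{01},\psi_{10})$. Relabelling if necessary, assume $\psi_{01}\ge\psi_{10}$. Then $\psi$ is a mixture of:

- the uniform distribution, with weight $4\psi_{10}$;
- the uniform one-sided distribution, with weight $3(\psi_{01}-\psi_{10})$;
- the two pure equilibria, with weights $\psi_{00}-\psi_{01}$ and $\psi_{11}-\psi_{01}$.

All but the one-sided distribution are Nash equilibria. To obtain that one, take nearest-neighbour matching on $\mathbb Z_3$. Let the two players at site 0 use $a_1$ and $b_0$, and let all others use $a_0$ and $b_1$. Those at site 0 meet only the corresponding equilibrium action, and the others are indifferent. This is an equilibrium with the required outcome. Convexity of $\Lambda(G)$ completes the proof. ∎

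### Proof of Theorem 3

(1): Let $\beta=(\beta_H,\beta_D,\beta_E,\beta_F)$ be a belief. If $D$ is a best reply, comparison with $F$ and with $E$ gives
$$\beta_H\ge2\beta_D+10\beta_E+5\beta_F,\qquad4\beta_D\ge\beta_H+9\beta_E+4\beta_F.$$
Hence
$$\beta_H\ge2/3,\qquad\beta_D\ge1/5,\qquad\beta_H/\beta_D\le4.\tag{6}$$
If $H$ is a best reply, comparison with $F$ gives $\beta_D\ge13\beta_H+2\beta_E+5\beta_F$. Hence
$$\beta_D\ge2/3,\qquad\beta_H/\beta_D\le1/13.\tag{7}$$

Let $\psi\in\Psi_2(G^*)$. Lemma 1 and (6) give $\psi(H,H)\ge\psi(D,D)/3$. Since $\psi$ is a correlated equilibrium, we may apply (6) to its conditional distribution given $D$ in role 2, and (7) to that given $H$ in role 1. Thus
$$4\,\psi(D,D)\ge\psi(H,D)\ge13\,\psi(H,H)\ge\tfrac{13}3\,\psi(D,D).$$
So $\psi(D,D)=0$. By (6), neither role uses $D$. By (7), neither role uses $H$. Against both remaining actions, $F$ is strictly better than $E$. Hence $\psi$ is the point mass on $(F,F)$, which is a strict Nash equilibrium. The inclusions $N(G^*)\subseteq\Lambda(G^*)\subseteq\Psi_2(G^*)$ give (1).

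(2): A leaf faces $D$, against which $H,D,E,F$ earn $3,0,-4,2$. A centre faces $\frac34H+\frac14D$, against which they earn $-\frac{15}2,\frac94,2,2$. Both best replies are strict.

(3): By (1), the only equilibrium on a lattice has all players using $F$. It is strict, and therefore absorbing. In every other state some player has positive regret, and any best reply of hers strictly raises the function $\Phi$ in the proof of Corollary 1. There are finitely many states. So from every state the equilibrium is reached within a bounded number of periods, with probability bounded away from zero. It is therefore reached almost surely.

Finally, perturb the payoffs. By compactness, the beliefs to which $D$ or $H$ is a best reply stay close to the original sets. So (6) and (7) hold up to errors that vanish with the perturbation; for the ratios, note that $\beta_D$ is bounded away from zero. The comparison $13/3>4$ is strict, as are the remaining comparisons in the proofs of (1) and (2). Both parts therefore persist. ∎

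### Proof of Theorem 4

For $t\in(0,1)$, define $G_t$ by $A_1=\{c_0,c_2,n,f,v\}$ and $A_2=\{c_1,c_3,g,w\}$. The common payoff is $\mathbf 1[b=c_3]-t$ at $(v,b)$ for $b\ne w$. It is $\mathbf 1[a=c_2]-t$ at $(a,w)$ for $a\ne v$, and zero elsewhere.

Consider beliefs that exclude $v$ and $w$. An action of role 1 other than $v$ is a best reply exactly when $c_3$ has probability at most $t$. An action of role 2 other than $w$ is a best reply exactly when $c_2$ has probability at most $t$.

Say that two actions *meet* under $\psi$ if their pair has positive probability. Let $S_t$ be the set of distributions $\psi$ such that:

(i) $v$ and $w$ are not used, while $c_0$ is used and meets only $c_1$;

(ii) no action other than $c_2$ meets both $c_1$ and $c_3$;

(iii) $\psi(c_2,c_1)=t\sum_a\psi(a,c_1)$ and $\psi(c_2,c_3)=t\sum_b\psi(c_2,b)$.

These conditions are semialgebraic in $(t,\psi)$.

*Step 1. If $t=1/(2m)$ for a positive integer $m$, some exact lattice equilibrium of $G_t$ has its outcome in $S_t$.*

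Take nearest-neighbour matching on $(\mathbb Z_{10})^m$, so that each neighbour has probability $t$. Role 1 plays $c_0$ at the origin, $c_2$ at the sites $\pm2e_j$, $n$ at the sites $\pm e_i\pm e_j$ with $i\ne j$, and $f$ elsewhere. Role 2 plays $c_1$ at the sites $\pm e_j$, $c_3$ at the sites $\pm3e_j$, and $g$ elsewhere.

Distinct sites using $c_2$ are at distance at least four, as are distinct sites using $c_3$. So no player has more than one opponent using either action, and the profile is an equilibrium. Condition (i) is immediate. Players of $c_1$ meet only $c_0,c_2,n$, and players of $c_3$ meet only $c_2,f$, which gives (ii). Each player of $c_1$ has exactly one opponent using $c_2$, and each player of $c_2$ has exactly one using $c_3$. This gives (iii).

*Step 2. If $\Lambda(G_t)\cap S_t\ne\emptyset$, then $1/t$ is an integer.*

Take $\psi$ in the intersection and, by Theorem 1, a $d$-cube extension $X$ of $\psi$. Suppose $X(x)=c_1$. Given the labels on $F(x,i)$, the probability that $X(x+e_i)=c_2$ is at most $t$, by b). Its mean is $t$, by (iii). It therefore equals $t$ almost surely. In the same way, a step from $c_2$ leads to $c_3$ with conditional probability exactly $t$.

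Condition on $X(0)=c_0$. By (i), this event has positive probability and implies $X(e_i)=c_1$ for every $i$. For $i\ne j$, write $i\sim j$ if $X(e_i+e_j)=c_2$. Also put $i\sim i$.

Let $i,j,l$ be distinct. Condition further on the labels of the face $\{y:y_l=0\}$, and suppose $i\sim j$. If $X(e_i+e_j+e_l)=c_3$, then $e_i+e_l$ and $e_j+e_l$ are each adjacent to a label $c_1$ and a label $c_3$. By (ii), $i\sim l$ and $j\sim l$.

The events $X(e_i+e_j+e_l)=c_3$ and $i\sim l$ both have conditional probability $t$. As the first implies the second, they coincide almost surely. Hence $i\sim j$ and $i\sim l$ imply $j\sim l$, and $\sim$ is almost surely an equivalence relation on $\{1,\dots,d\}$.

Fix $i$. For $j\ne i$, the face $F(e_i,j)$ contains $0$ and every $e_i+e_l$ with $l\ne j$. Given $X(0)=c_0$, the events $i\sim j$ for $j\ne i$ are therefore independent, each with probability $t$. So the class of $i$ has size $1+B_i$, where $B_i$ is binomial with parameters $d-1$ and $t$. Hoeffding's (1963) inequality gives
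$$\Pr\big[\,|B_i-t(d-1)|>d^{2/3}\,\big]\le2\exp(-2d^{1/3}).$$
For large $d$, a union bound over $i$ shows that with positive probability every class has size within $d^{2/3}+1$ of $td$. The number of classes is then an integer between $d/(td+d^{2/3}+1)$ and $d/(td-d^{2/3}-1)$. Both bounds tend to $1/t$, so $1/t$ is an integer.

*Step 3. Conclusion.*

By the Tarski–Seidenberg theorem, a projection of a semialgebraic set is semialgebraic. A semialgebraic subset of the line is a finite union of points and intervals. (For both facts see Bochnak, Coste and Roy (1998), Chapter 2.)

For fixed $d$, the set $\{t:\Psi_d(G_t)\cap S_t\ne\emptyset\}$ is therefore semialgebraic. By Step 1 and Theorem 1 it is infinite, so it contains an interval. Choose $t$ in that interval with $1/t$ not an integer. Step 2 gives $\Psi_d(G_t)\ne\Lambda(G_t)$, which proves (1).

By Steps 1 and 2, the set $\{t:\Lambda(G_t)\cap S_t\ne\emptyset\}$ is countably infinite, and so it is not semialgebraic. The same is true if $\Lambda(G_t)$ is replaced by the set of outcomes of exact lattice equilibria. If either set of pairs in (2) were semialgebraic, the corresponding set of parameters would be too. ∎

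## Notes

[1] A one-population model of a symmetric game is covered by giving both players at a site the same strategy, which leaves beliefs unchanged.

[2] Payoffs here are expected payoffs per match. All players on a lattice are matched equally often, so using unconditional payoffs instead rescales $\sigma$ by the factor $\sharp L$.

## References

Aldous, D. (1985), "Exchangeability and related topics", Lecture Notes in Mathematics 1117, Springer, 1–198.

Anderlini, L. and A. Ianni (1996), "Path dependence and learning from neighbors", *Games and Economic Behavior* 13, 141–177.

Aumann, R. (1974), "Subjectivity and correlation in randomized strategies", *Journal of Mathematical Economics* 1, 67–96.

Blume, L. (1993), "The statistical mechanics of strategic interaction", *Games and Economic Behavior* 5, 387–424.

Bochnak, J., M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer.

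Brouwer, A., A. Cohen and A. Neumaier (1989), *Distance-Regular Graphs*, Springer.

Ellison, G. (1993), "Learning, local interaction, and coordination", *Econometrica* 61, 1047–1071.

Fon-Der-Flaass, D. (2007), "Perfect 2-colorings of a hypercube", *Siberian Mathematical Journal* 48, 740–745.

Gowers, W. T. (2001), "A new proof of Szemerédi's theorem", *Geometric and Functional Analysis* 11, 465–588.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association* 58, 13–30.

Hutchcroft, T., O. Rospuskova and O. Tamuz (2026), "Local coordination and the geometry of social networks", arXiv:2602.12571.

Ianni, A. (1998), "Learning correlated equilibria in potential games", CARESS Working Paper 98-05.

Mailath, G., L. Samuelson and A. Shaked (1997), "Correlated equilibria and local interactions", *Economic Theory* 9, 551–556.

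Monderer, D. and L. Shapley (1996), "Potential games", *Games and Economic Behavior* 14, 124–143.

Morris, S. (2000), "Contagion", *Review of Economic Studies* 67, 57–78.

Ollivier, Y. (2009), "Ricci curvature of Markov chains on metric spaces", *Journal of Functional Analysis* 256, 810–864.

Oyama, D. and S. Takahashi (2015), "Contagion and uninvadability in local interaction games: the bilingual game and general supermodular games", *Journal of Economic Theory* 157, 100–127.

Stein, N., A. Ozdaglar and P. Parrilo (2013), "Exchangeable equilibria, Part I: symmetric bimatrix games", arXiv:1307.3586.
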